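# Stability and Stabilizability Ellipsoids for Quadratic-Bilinear Systems using Gramians in Place of Petersen's Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** The region of attraction of a quadratic system can be estimated by maximizing the trace of an ellipsoid subject to a linear matrix inequality (LMI) derived from Petersen's Lemma. We ask whether this semidefinite program needs to be solved, and show that for its own objective it does not. Whenever the LMI is feasible, one linear matrix equation certifies an ellipsoid whose trace exceeds that of every feasible point. For state-feedback synthesis in quadratic-bilinear systems, a Riccati equation does the same, provided the trace is taken over states and inputs jointly. For autonomous systems, choosing the coordinates that maximize the volume of the new ellipsoid is a geodesically convex problem, so every local optimum is global. On a standard two-state benchmark, the trace rises from 8.33 to 25.95. On a stiff two-state family, the gain in trace and area is unbounded, even against matrix multipliers. The general guarantee concerns the trace: the LMI can still give a larger volume.

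**Keywords:** Region of Attraction; Quadratic-Bilinear Systems; Generalized Lyapunov Equation; Riccati Equation; Geodesic Convexity

## 1 Introduction

In a quadratic-bilinear (QB) system, the only nonlinear terms are products of two states and products of a state with an input. Galerkin models of incompressible flows have this form, as do bimolecular reaction networks and many reduced-order models. Their equilibria are often only locally stable. One therefore needs certified inner estimates of the region of attraction (ROA) that remain computable for large state dimension $n$.

Most available estimates use a quadratic Lyapunov function and a semidefinite program (SDP). Polytopic methods impose one LMI per vertex, which means $2^n$ LMIs for a box [2]. If the Lyapunov function is fixed in advance, a level set can be certified by convex optimization or in closed form [3,4]. Optimizing the Lyapunov weight in that approach is a nonconvex problem, and is left open in recent work [5, Remark 3.4]. Quadratic-constraint methods optimize the Lyapunov function for a given local region. They then update the region by an iteration that has no guarantee of global optimality [6,7].

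Enayati Kafshgarkolaei and Hemati [1] used Petersen's Lemma [8] to obtain a single LMI with one scalar parameter, for both analysis and synthesis. Related conditions appear in [9], and matrix multipliers are used for bilinear systems in [10]. The method of [1] maximizes the trace of the ellipsoid, that is, the sum of its squared semi-axes. It reaches $n=200$, but its measured computation time grows like $n^{5.91}$.

In this paper, we ask whether this optimization can be replaced by a matrix equation with no loss in the objective. We obtain three results.

1. The synthesis LMI is feasible exactly when a Riccati equation has a positive definite solution. That solution gives a gain and an ellipsoid whose joint state-input trace exceeds that of every feasible point (Theorem 1). For analysis, the equation is linear and the comparison is in the ordinary trace (Corollary 1).
2. For analysis, any fixed fraction below one of the trace of an LMI solution is reached by a short sequence of standard Lyapunov solves. Its length is logarithmic in $n$ and in the condition number of that solution. Each step costs $\mathcal O(n^4)$ operations, or $\mathcal O(n^3)$ if the quadratic term has $\mathcal O(n^2)$ nonzero coefficients (Theorem 2).
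3. For analysis, maximizing the volume or inradius of the new ellipsoid over all linear coordinate systems is a geodesically convex problem (Theorem 3).

Section 4 gives a family of systems on which the linear equation improves by an unbounded factor on all Petersen multipliers, on all quadratic constraints without cross terms, and on the standard polytopic test. It also shows that the trace comparisons cannot be strengthened to inclusion.

The equations we use are classical. The linear one defines the observability Gramian of a bilinear system [11], and the Riccati equation is that of Wonham [12]. Our decay estimate (Lemma 2) is a closed-loop form of an estimate of Redmann [13, Lemma 2.2], and has the shape of Zubov's equation [14]. To our knowledge, the comparison with the LMI and the global optimization of this certificate over coordinates are new.

## 2 Background and Preliminaries

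Section 2.1 recalls the condition of [1], and Section 2.2 collects facts about Gramians. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For $P\succ0$, let $\mathcal E(P)=\{x:x^\top P^{-1}x<1\}$ and $\operatorname{cond}(P)=\|P\|\|P^{-1}\|$.

### 2.1 Quadratic-Bilinear Systems and the Petersen Inequality

Consider

$$\dot x=Ax+H(x\otimes x)+\sum_{j=1}^m D_jxu_j+Bu, \tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $H=[H_1\ \cdots\ H_n]$, so that $H(x\otimes x)=\sum_i x_iH_ix$. The autonomous case is $m=0$. Unless stated, we do not assume that $H$ is symmetric, meaning $H(x\otimes y)=H(y\otimes x)$.

List $H_1,\dots,H_n,D_1,\dots,D_m$ as $N_1,\dots,N_p$, with $p=n+m$. Under the feedback $u=Kx$,

$$\dot x=A_Kx+\sum_{a=1}^p v_aN_ax,\qquad A_K=A+BK,\qquad v=\begin{bmatrix}I\\K\end{bmatrix}x. \tag{2}$$

For a $p\times p$ multiplier $W\succ0$, define

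$$\Pi_W(P)=\sum_{a,b}W_{ab}N_aPN_b^\top,\qquad \mathcal L(P)=A_KP+PA_K^\top+\Pi_W(P),\qquad \Gamma=\begin{bmatrix}I\\K\end{bmatrix}^{\top}W^{-1}\begin{bmatrix}I\\K\end{bmatrix}\succ0 .$$

A star denotes the adjoint for the trace inner product, so $\Pi_W^*(Q)=\sum_{a,b}W_{ab}N_a^\top QN_b$. Both $\Pi_W$ and $\Pi_W^*$ preserve positive semidefiniteness. The *Petersen inequality* for $P\succ0$ is

$$R(P):=-\mathcal L(P)-P\Gamma P\succ0. \tag{3}$$

With $W=\varepsilon I$ and $Y=KP$, it reads

$$AP+PA^\top+BY+Y^\top B^\top+\varepsilon\Pi_I(P)+\tfrac1\varepsilon\left(P^2+Y^\top Y\right)\prec0. \tag{4}$$

This is the condition derived in [1], where a Schur complement turns it into an LMI and $\operatorname{tr}P$ is maximized. For $m=0$, imposing (4) in coordinates $x=Tz$ is the same as imposing (3) with $W=\varepsilon TT^\top$. Choosing $W$ thus amounts to choosing both $\varepsilon$ and the coordinates.

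### 2.2 Generalized Lyapunov Equations and Gramians

When $A_K$ is Hurwitz, let $\mathcal J(M)=\int_0^\infty e^{A_K^\top t}Me^{A_Kt}\,dt$.

**Lemma 1** ([15,16])**.** *The maps $e^{t\mathcal L}$, $t\ge0$, preserve positive semidefiniteness, and the following are equivalent:*

*(a) $\mathcal L(P)\prec0$ for some $P\succ0$;*

*(b) $\mathcal L^*(Q)\prec0$ for some $Q\succ0$;*

*(c) all eigenvalues of $\mathcal L$ have negative real part;*

*(d) $A_K$ is Hurwitz and $\mathcal J\Pi_W^*$ has spectral radius less than one.*

*In that case $-(\mathcal L^*)^{-1}=\int_0^\infty e^{t\mathcal L^*}dt=\sum_{k\ge0}(\mathcal J\Pi_W^*)^k\mathcal J$, and this map preserves positive semidefiniteness.*

We call $(K,W)$ *admissible* when these conditions hold. Its *Gramian* is the unique solution of

$$\mathcal L^*(Q)+\Gamma=0,\qquad\text{namely}\qquad Q=\sum_{k\ge0}(\mathcal J\Pi_W^*)^k\mathcal J(\Gamma)\succ0, \tag{5}$$

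and its *Gramian ellipsoid* is $\mathcal E(Q^{-1})$.

Inequality (3) is feasible if and only if $(K,W)$ is admissible. Indeed, (3) implies (a), and a small multiple of any $P$ in (a) satisfies (3). Also, if $A_K$ is Hurwitz and the series in (5) converges, then its sum satisfies (b).

## 3 Local Stability Analysis and Controller Synthesis without Semidefinite Programming

We first compare the Gramian with the Petersen inequality, treating synthesis and then analysis as a special case. We then turn to computation and to the choice of coordinates.

### 3.1 Comparison with the Petersen Inequality

For $w,g_1,\dots,g_p\in\mathbb R^n$, expanding $\|[g_1\ \cdots\ g_p]W^{1/2}-wv^\top W^{-1/2}\|_F^2\ge0$ gives

$$2\sum_a v_aw^\top g_a\le\sum_{a,b}W_{ab}g_a^\top g_b+|w|^2v^\top W^{-1}v. \tag{6}$$

There are two ways to apply this to the nonlinear term in (2). The choice $g_a=P^{1/2}N_a^\top\xi$, $w=P^{-1/2}x$ gives

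$$2\sum_a v_a\xi^\top N_ax\le\xi^\top\Pi_W(P)\xi+(x^\top P^{-1}x)\,x^\top\Gamma x. \tag{7}$$

With $\xi=P^{-1}x$, this shows that (3) makes $x^\top P^{-1}x$ decrease in $\mathcal E(P)$. The second choice leads to a condition that is linear in the Lyapunov matrix.

**Lemma 2.** *Let $Q\succ0$ satisfy $\mathcal L^*(Q)+\Gamma\preceq0$, and let $V(x)=x^\top Qx$. Then $\mathcal E(Q^{-1})$ is invariant for (2) and lies in the ROA. Trajectories starting there satisfy $\int_0^\infty x^\top\Gamma x\,dt\le-\log(1-V(x(0)))$.*

**Proof.** Take $g_a=Q^{1/2}N_ax$ and $w=Q^{1/2}x$ in (6). Then

$$\dot V\le x^\top\mathcal L^*(Q)x+V\,x^\top\Gamma x\le-(1-V)\,x^\top\Gamma x .$$

Hence $V$ decays exponentially on each set $\{V\le c\}$ with $c<1$. Dividing by $1-V$ and integrating gives the last claim. ∎

The two certificates are linked by an exact identity.

**Lemma 3.** *Let $(K,W)$ be admissible with Gramian $Q$. For every symmetric $P$,*

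$$\operatorname{tr}(\Gamma Q^{-1})-\operatorname{tr}(\Gamma P)=\big\|Q^{1/2}(Q^{-1}-P)\Gamma^{1/2}\big\|_F^2+\operatorname{tr}\big(QR(P)\big). \tag{8}$$

*In particular, every solution of (3) has $\operatorname{tr}(\Gamma P)<\operatorname{tr}(\Gamma Q^{-1})$.*

**Proof.** By (5), $\operatorname{tr}(Q\mathcal L(P))=-\operatorname{tr}(\Gamma P)$, so

$$\operatorname{tr}(QR(P))=\operatorname{tr}(\Gamma P)-\operatorname{tr}(QP\Gamma P). \tag{9}$$

The squared norm equals $\operatorname{tr}(\Gamma Q^{-1})-2\operatorname{tr}(\Gamma P)+\operatorname{tr}(QP\Gamma P)$. Adding the two gives (8). ∎

The Gramian therefore has two roles. It is a dual variable that bounds the SDP from above, and it certifies an ellipsoid that attains this bound. Optimizing the gain gives the synthesis result.

**Theorem 1.** *Let $\varepsilon>0$. Condition (4) has a solution $(P,Y)$ with $P\succ0$ if and only if*

$$\operatorname{Ric}(X):=A^\top X+XA+\varepsilon\sum_{i=1}^nH_i^\top XH_i+\varepsilon\sum_{j=1}^mD_j^\top XD_j+I-XBB^\top X=0 \tag{10}$$

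*has a solution $X\succ0$. Such a solution is unique. With $\hat K=-B^\top X$ and $\hat P=\varepsilon X^{-1}$, the following hold.*

*(i) The feedback $u=\hat Kx$ stabilizes (1) in the invariant ellipsoid $\mathcal E(\hat P)$, where*

$$\int_0^\infty\left(|x|^2+|u|^2\right)dt\le-\varepsilon\log\big(1-x(0)^\top\hat P^{-1}x(0)\big).$$

*(ii) $\mathcal E(\hat P)$ contains the Gramian ellipsoid of every admissible pair $(K,\varepsilon I)$.*

*(iii) For every solution $(P,Y)$ of (4) with $P\succ0$, and for both $F=YP^{-1}$ and $F=\hat K$,*

$$\operatorname{tr}P+\operatorname{tr}(FPF^\top)<\operatorname{tr}\hat P+\operatorname{tr}(F\hat PF^\top). \tag{11}$$

The left side of (11) is the sum of the squared semi-axes of the state-input ellipsoid $\{(x,Fx):x\in\mathcal E(P)\}$.

**Proof.** Fix $W=\varepsilon I$ and write $\mathcal L_K$ for $\mathcal L$. For admissible $K$, let $X_K$ be $\varepsilon$ times the Gramian, so that $\mathcal L_K^*(X_K)+I+K^\top K=0$. For all $K$ and all symmetric $X$,

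$$\mathcal L_K^*(X)+I+K^\top K=\operatorname{Ric}(X)+(K+B^\top X)^\top(K+B^\top X). \tag{12}$$

Suppose (4) is feasible. We construct $X$ by the standard Newton iteration [12,16]. Start from the admissible gain $K_0=YP^{-1}$ and set $K_{j+1}=-B^\top X_{K_j}$. Identity (12) with $K=K_j$ gives $\operatorname{Ric}(X_{K_j})\preceq0$. With $K=K_{j+1}$ it then gives

$$\mathcal L_{K_{j+1}}^*(X_{K_j})+I+K_{j+1}^\top K_{j+1}\preceq0 .$$

By Lemma 1, $K_{j+1}$ is admissible and $X_{K_{j+1}}\preceq X_{K_j}$. The limit $X\succeq0$ solves (10). If $Xy=0$, then $0=y^\top\operatorname{Ric}(X)y\ge|y|^2$. Hence $X\succ0$.

Conversely, let $X\succ0$ solve (10). By (12) and Lemma 1(b), $\hat K$ is admissible and $X=X_{\hat K}$. Thus (4) is feasible, and Lemma 2 gives (i). For any admissible $K$, (12) gives

$$\mathcal L_K^*(X_K-X)=-(K-\hat K)^\top(K-\hat K),$$

so $X_K\succeq X$. This proves (ii). It also proves uniqueness, since every positive definite solution is of the form $X_K$.

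For (iii) with $F=YP^{-1}$, apply Lemma 3 with $K=F$ and $\Gamma=(I+F^\top F)/\varepsilon$, and then use (ii). For $F=\hat K$, note that $BY+Y^\top B^\top+Y^\top Y/\varepsilon\succeq-\varepsilon BB^\top$. Hence (4) implies

$$AP+PA^\top+\varepsilon\Pi_I(P)-\varepsilon BB^\top+P^2/\varepsilon\prec0 .$$

Take the trace against $X$, and use (10) together with $\varepsilon B^\top XB=\hat K\hat P\hat K^\top$. This gives

$$\operatorname{tr}(\hat KP\hat K^\top)-\operatorname{tr}P-\operatorname{tr}(\hat K\hat P\hat K^\top)+\operatorname{tr}(P\hat P^{-1}P)<0 .$$

Since $P\hat P^{-1}P\succeq2P-\hat P$, (11) follows. ∎

Without inputs, (10) is linear and (11) compares exactly the objective of [1].

**Corollary 1.** *Let $m=0$ and $\varepsilon>0$. Condition (4) has a solution $P\succ0$ if and only if*

$$A^\top X+XA+\varepsilon\sum_{i=1}^nH_i^\top XH_i+I=0 \tag{13}$$

*has a solution $X\succ0$. In that case, with $\hat P=\varepsilon X^{-1}$, the ellipsoid $\mathcal E(\hat P)$ lies in the ROA, and every solution $P\succ0$ of (4) satisfies*

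$$\operatorname{tr}P<\operatorname{tr}\hat P .$$

*The supremum of $\operatorname{tr}P$ equals $\operatorname{tr}\hat P$ if and only if*

$$\sum_iH_i\hat PH_i^\top=\hat P\Big(\sum_iH_i^\top\hat P^{-1}H_i\Big)\hat P. \tag{14}$$

**Proof.** Only the last claim is not contained in Theorem 1. By (13), condition (14) says that $R(\hat P)=0$. If it holds, then $R(\theta\hat P)=\theta(1-\theta)\hat P^2/\varepsilon\succ0$ for $0<\theta<1$, and we let $\theta\to1$. Conversely, suppose $\operatorname{tr}P\to\operatorname{tr}\hat P$ along a feasible sequence. Both terms on the right of (8) then tend to zero. So $P\to\hat P$ and $R(P)\to0$, which gives $R(\hat P)=0$. ∎

The comparison holds for each $\varepsilon$, so it persists after any line search. In particular, it applies to the nine-state shear flow results of [1] at every Reynolds number.

The Gramian ellipsoid need not contain the Petersen ellipsoids. However, for a fixed gain and multiplier they can all be merged into one convex estimate.

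**Proposition 1.** *Let $(K,W)$ be admissible. The convex hull of its Gramian ellipsoid and all ellipsoids $\mathcal E(P)$ with $P$ satisfying (3) lies in the ROA of (2).*

**Proof.** The map $\Phi(P)=\mathcal L(P)+P\Gamma P$ is matrix convex, and $y\in\mathcal E(P)$ means $yy^\top\prec P$. Hence the union of the Petersen ellipsoids is convex. A point of the hull is therefore $x_0=\theta y+(1-\theta)z$, where $0\le\theta\le1$, $yy^\top\prec P$, $\Phi(P)\prec0$ and $z^\top Qz<1$. By Lemma 2 we may assume $\theta>0$.

Choose $\mu>0$ with $\Phi(P)\preceq-\mu P$, and define

$$\Sigma(t)=\frac{e^{t\mathcal L}(zz^\top)}{1-\int_0^t\operatorname{tr}\big(\Gamma e^{s\mathcal L}(zz^\top)\big)ds},\qquad S(t)=\theta e^{-\mu t}P+(1-\theta)\Sigma(t).$$

The denominator is at least $1-z^\top Qz>0$. Thus $S(t)\succ0$ and $S(t)\to0$. Moreover,

$$\dot\Sigma=\mathcal L(\Sigma)+\operatorname{tr}(\Gamma\Sigma)\Sigma\succeq\Phi(\Sigma),\qquad \tfrac{d}{dt}(e^{-\mu t}P)\succeq\Phi(e^{-\mu t}P).$$

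By convexity, $\dot S\succeq\Phi(S)$ and $S(0)\succeq x_0x_0^\top$.

Let $\phi=x^\top S^{-1}x$ along the trajectory from $x_0$. Inequality (7), with $S$ in place of $P$ and $\xi=S^{-1}x$, gives $\dot\phi\le(\phi-1)x^\top\Gamma x$. Since $\phi(0)\le1$, we have $\phi\le1$ throughout. So the trajectory exists for all time and tends to zero. ∎

### 3.2 One Recursion for All Values of the Scalar Parameter

For the rest of Section 3, let $m=0$ and let $A$ be Hurwitz. Equation (13) need not be solved as a dense system in $\mathcal O(n^2)$ unknowns. Define

$$A^\top X_0+X_0A=-I,\qquad A^\top X_{k+1}+X_{k+1}A=-\Pi_I^*(X_k). \tag{15}$$

These matrices do not depend on $\varepsilon$. For an integer $L\ge1$, put

$$S_L(\varepsilon)=\sum_{k=0}^{L-1}\varepsilon^kX_k,\qquad r_L(\varepsilon)=\varepsilon^L\|\Pi_I^*(X_{L-1})\|,\qquad P_L(\varepsilon)=\varepsilon\big(1-r_L(\varepsilon)\big)S_L(\varepsilon)^{-1}.$$

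**Theorem 2.** *Let $m=0$ and let $A$ be Hurwitz.*

*(i) If $\varepsilon>0$ and $r_L(\varepsilon)<1$, then $\mathcal E(P_L(\varepsilon))$ lies in the ROA.*

*(ii) Let $P\succ0$ satisfy (4) at $\varepsilon$, let $0<\delta<1$, and let $L\ge\delta^{-1}\log(n\operatorname{cond}(P)/\delta)$. Then every $\varepsilon'\in[(1-\delta)^2\varepsilon,(1-\delta)\varepsilon]$ satisfies*

$$r_L(\varepsilon')\le\delta,\qquad \operatorname{tr}P_L(\varepsilon')>(1-\delta)^3\operatorname{tr}P .$$

**Proof.** (i) With $W=\varepsilon I$, the recursion telescopes to

$$\mathcal L^*(S_L)=-I+\varepsilon^L\Pi_I^*(X_{L-1})\preceq-(1-r_L)I .$$

Apply Lemma 2 with $Q=P_L(\varepsilon)^{-1}$.

(ii) Let $M_k=-\varepsilon^k(A^\top X_k+X_kA)\succeq0$. Then $M_0=I$ and $M_{k+1}=\varepsilon^{k+1}\Pi_I^*(X_k)$. Condition (4) implies $\varepsilon\Pi_I(P)\preceq-(AP+PA^\top)$, so

$$\operatorname{tr}(PM_{k+1})=\varepsilon^k\operatorname{tr}\big(\varepsilon\Pi_I(P)X_k\big)\le\operatorname{tr}(PM_k).$$

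Hence $r_L(\varepsilon)=\|M_L\|\le\operatorname{tr}(P)/\lambda_{\min}(P)\le n\operatorname{cond}(P)$. It follows that $r_L(\varepsilon')\le e^{-\delta L}r_L(\varepsilon)\le\delta$.

Finally, $S_L(\varepsilon')\preceq\sum_{k\ge0}\varepsilon^kX_k=X$, the solution of (13). Thus $P_L(\varepsilon')\succeq(1-\delta)^3\hat P$, and Corollary 1 applies. ∎

If $H$ has $\nu$ nonzero entries, one step of (15) costs $\mathcal O(n^3+n\nu)$ operations with the Bartels–Stewart method [17]. Each trial value of $\varepsilon$ then costs $\mathcal O(n^3+Ln^2)$. A geometric grid of ratio $1-\delta$ meets the interval in (ii). The test $r_L<1$ requires no knowledge of $P$.

### 3.3 Globally Optimal Coordinates

Inequality (3) is not an LMI in $(P,W)$ jointly. The Gramian $Q_W$, on the other hand, depends on $W$ in a convex way once straight lines are replaced by the curves

$$W_0\#_tW_1=W_0^{1/2}\big(W_0^{-1/2}W_1W_0^{-1/2}\big)^tW_0^{1/2},\qquad0\le t\le1 .$$

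These are the geodesics for the distance $\|\log(W_0^{-1/2}W_1W_0^{-1/2})\|_F$. The argument below adapts one that is known for positive linear maps [18] to the series (5).

We use two published facts.

- The mean $Q_0\#_{1/2}Q_1$ is monotone in both arguments. It is the largest symmetric $C$ with $\left[\begin{smallmatrix}Q_0&C\\C&Q_1\end{smallmatrix}\right]\succeq0$ [19, Ch. 4].
- The positive definite matrices with this distance form a Hadamard manifold with sectional curvature in $[-1,0]$. Consequently, a geodesic triangle with sides $a,b,c$ and angle $\vartheta$ between $b$ and $c$ satisfies $a^2\le c^2-2bc\cos\vartheta+(c\coth c)\,b^2$ [20].

Maximizing volume means minimizing $f(W)=\frac1n\log\det Q_W$. For admissible $W$, define $Z$, $\Theta$ and $G(W)$ by

$$\mathcal L(Z)+\tfrac1nQ_W^{-1}=0,\qquad\Theta_{ab}=\operatorname{tr}(Q_WH_aZH_b^\top),\qquad G(W)=W^{1/2}\Theta W^{1/2}-W^{-1/2}ZW^{-1/2}.$$

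Here $Z\succeq0$ by Lemma 1, and $\Theta\succeq0$ because it is a Gram matrix.

**Theorem 3.** *Let $m=0$, let $A$ be Hurwitz, and fix $H$.*

*(i) If $W_0$ and $W_1$ are admissible, then so is $W_t=W_0\#_tW_1$, and*

$$Q_{W_t}\preceq Q_{W_0}\#_tQ_{W_1}. \tag{16}$$

*The functions $f(W)$, $\log\|Q_W\|$ and $\log(x^\top Q_Wx)$, $x\ne0$, are geodesically convex. In particular, their local minimizers are global.*

*(ii) An admissible $W$ maximizes the volume of the Gramian ellipsoid if and only if $W\Theta W=Z$.*

*(iii) Suppose $\mathcal J\Pi_I^*$ is not nilpotent. Given $\kappa\ge1$ and $\delta>0$, set $d=\frac12\sqrt n\log\kappa$ and $\eta=\delta/(2+2d)$. Starting from $U_0=I$, let $W_j$ minimize $f$ over the admissible multiples of $U_j$, and set*

$$U_{j+1}=U_j^{1/2}e^{-\eta G(W_j)}U_j^{1/2}.$$

*For every admissible $W_\star$ with $\operatorname{cond}(W_\star)\le\kappa$, some $j\le2d^2(1+d)/\delta^2$ satisfies $f(W_j)\le f(W_\star)+\delta$.*

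**Proof.** (i) Write $W_t=Te^{t\Lambda}T^\top$ with $\Lambda=\operatorname{diag}(\lambda_c)$. Then

$$\Pi_{W_t}^*(Q)=\sum_ce^{t\lambda_c}\tilde H_c^\top Q\tilde H_c,\qquad W_t^{-1}=\sum_ce^{-t\lambda_c}\tau_c\tau_c^\top,$$

where $\tilde H_c=\sum_aT_{ac}H_a$ and the $\tau_c$ are the columns of $T^{-\top}$. Any partial sum of the series (5) is therefore a finite sum $C(t)=\sum_\omega e^{t\omega}C_\omega\succ0$, with real $\omega$ and $C_\omega\succeq0$. Hence

$$\begin{bmatrix}C(s)&C(\frac{s+t}2)\\C(\frac{s+t}2)&C(t)\end{bmatrix}=\sum_\omega\begin{bmatrix}e^{s\omega/2}\\e^{t\omega/2}\end{bmatrix}\begin{bmatrix}e^{s\omega/2}\\e^{t\omega/2}\end{bmatrix}^\top\otimes C_\omega\succeq0,$$

so $C(\frac{s+t}2)\preceq C(s)\#_{1/2}C(t)$.

The bound $C(t)\preceq Q_{W_0}\#_tQ_{W_1}$ holds at $t=0$ and $t=1$. By monotonicity of the mean it passes to midpoints, and by continuity it holds on $[0,1]$. The series thus converges at $W_t$, which proves admissibility and (16).

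Simultaneous diagonalization and Hölder's inequality give

$$\det(Q_0\#_tQ_1)=(\det Q_0)^{1-t}(\det Q_1)^t,\qquad x^\top(Q_0\#_tQ_1)x\le(x^\top Q_0x)^{1-t}(x^\top Q_1x)^t .$$

Together with (16), these prove the convexity claims.

(ii) The admissible set is open by Lemma 1(c). Differentiating (5) gives

$$\mathcal L^*(\mathrm dQ)+\Pi_{\mathrm dW}^*(Q_W)-W^{-1}(\mathrm dW)W^{-1}=0 .$$

Therefore $\mathrm df=-\operatorname{tr}(Z\mathcal L^*(\mathrm dQ))=\operatorname{tr}\big((\Theta-W^{-1}ZW^{-1})\,\mathrm dW\big)$. This vanishes at a minimizer. Conversely, convexity gives, for every admissible $W'$,

$$f(W')\ge f(W)+\operatorname{tr}\big(G(W)\log(W^{-1/2}W'W^{-1/2})\big), \tag{17}$$

so $G(W)=0$ implies global optimality.

(iii) We first check that $W_j$ exists. For $U\succ0$, the map $\Pi_U^*-\lambda_{\min}(U)\Pi_I^*$ preserves positive semidefiniteness, so $\mathcal J\Pi_U^*$ is not nilpotent. By Lemma 1(d), $sU$ is admissible exactly for $s$ in a bounded interval $(0,\bar s)$. By (5), $sQ_{sU}$ is nondecreasing in $s$ and at least $\mathcal J(U^{-1})$. It is unbounded as $s\to\bar s$, since otherwise $\bar sU$ would be admissible. So $f(sU)\to\infty$ at both ends, and the minimum is attained.

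Write $G_j=G(W_j)$. Stationarity in $s$ gives $\operatorname{tr}G_j=0$. Also, for any admissible $W$,

$$\operatorname{tr}(W^{-1}Z)=-\operatorname{tr}(Z\mathcal L^*(Q_W))=-\operatorname{tr}(Q_W\mathcal L(Z))=1 .$$

Thus $G_j$ is a difference of two positive semidefinite matrices of trace one, and $\|G_j\|_F^2\le2$.

Choose a multiple $U_\star$ of $W_\star$ with $\|\log U_\star\|_F\le d$. Let $E_j=\log(U_j^{-1/2}U_\star U_j^{-1/2})$ and $d_j=\|E_j\|_F$, so that $d_0\le d$. Since $\operatorname{tr}G_j=0$, scalar factors inside the logarithm in (17) do not matter, and $\operatorname{tr}(G_jE_j)\le f(W_\star)-f(W_j)$.

Apply the triangle comparison to $U_j,U_{j+1},U_\star$, using $c\coth c\le1+c$:

$$d_{j+1}^2\le d_j^2-2\eta\big(f(W_j)-f(W_\star)\big)+2\eta^2(1+d_j).$$

As long as $f(W_j)>f(W_\star)+\delta$, induction gives $d_j\le d$ and $d_{j+1}^2<d_j^2-\eta\delta$. This can happen at most $d^2/(\eta\delta)=2d^2(1+d)/\delta^2$ times in a row. ∎

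**Remark 1.** For symmetric $H$, the case excluded in (iii) needs no estimate. By (15), $x\in\ker X_{k+1}$ exactly when $H_ie^{At}x\in\ker X_k$ for all $i$ and all $t\ge0$. These kernels are thus $A$-invariant and increase from $\{0\}$. In the nilpotent case they reach $\mathbb R^n$. By symmetry, $H(x\otimes x)$ modulo $\ker X_k$ depends only on $x$ modulo $\ker X_{k+1}$. The system is then a cascade of stable linear systems with quadratic forcing, and its ROA is $\mathbb R^n$.

Freeing the coordinates also gives a volume comparison with the criterion that weighs the norm of $H$ against the logarithmic norm of $A$ in an arbitrary inner product. This is the condition $R_P<1$ of [21].

**Corollary 2.** *Let $m=0$. Suppose $P\succ0$ and $\alpha>0$ satisfy*

$$AP+PA^\top\preceq-2\alpha P,\qquad\|P^{-1/2}H(P^{1/2}\otimes P^{1/2})\|<\alpha .$$

*Then $W=P/\alpha$ is admissible, and its Gramian ellipsoid has larger volume than $\mathcal E(P)$.*

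**Proof.** Here $\Pi_W(P)=H(P\otimes P)H^\top/\alpha\prec\alpha P$ and $P\Gamma P=\alpha P$, so (3) holds. By (9), $\operatorname{tr}(Q_WP)<n$. The arithmetic-geometric mean inequality gives $\det(Q_WP)<1$. ∎

## 4 Illustrative Examples

Our estimates below are all obtained in closed form. We report no timing experiments.

### 4.1 Local Stability Analysis: The Two-State Benchmark of [1,2]

In this system,

$$A=\begin{bmatrix}-50&-16\\13&-9\end{bmatrix},\qquad H_1=he_2^\top,\qquad H_2=he_1^\top,\qquad h=\begin{bmatrix}6.9\\2.75\end{bmatrix}.$$

Hence $\Pi_I^*(X)=(h^\top Xh)I$, and (13) is solved by $X=X_0/(1-\varepsilon\gamma)$, where

$$X_0=\frac1{77644}\begin{bmatrix}908&506\\506&3414\end{bmatrix},\qquad\gamma=h^\top X_0h\approx1.1366 .$$

The ellipsoids $\hat P=\varepsilon(1-\varepsilon\gamma)X_0^{-1}$, $0<\varepsilon<1/\gamma$, are nested. The largest is $X_0^{-1}/(4\gamma)$, and $\operatorname{tr}X_0^{-1}=118$. The first three rows below are the values reported in [1].

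| Estimate | Trace | Area |
|---|---|---|
| Polytopic method [2] | 10.60 | 14.46 |
| Maximum-trace Petersen ellipsoid | 8.33 | 12.83 |
| Union of 20 Petersen ellipsoids | – | 15.98 |
| Equation (13) | 25.95 | 31.8 |

With additional quadratic constraints, the SDP of [7] certifies a disc of area about 39.0 on this example, which is larger than our ellipsoid.

It was observed in [1] that the optimal trace is nearly constant over a wide range of $\varepsilon$. The height of this plateau has a closed-form upper bound. Since $AP+PA^\top+P^2/\varepsilon\succeq-\varepsilon AA^\top$ and $\Pi_I(P)=\operatorname{tr}(P)hh^\top$, condition (4) forces $\operatorname{tr}(P)hh^\top\prec AA^\top$. Thus, for every $\varepsilon$,

$$\operatorname{tr}P<|A^{-1}h|^{-2}\approx8.3347 .$$

This agrees with the optimum in [1] to all reported digits.

### 4.2 Local Stability Analysis: A Stiff System with an Unbounded Gap

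For $\lambda>0$, consider

$$\dot x_1=-x_1+x_1^2+x_2^2,\qquad\dot x_2=-\lambda x_2. \tag{18}$$

The nonlinearity is $q(x)=|x|^2e_1$, with symmetric representation $H_i=e_1e_i^\top$. Then $\Pi_I^*(X)=X_{11}I$, and (13) with $\varepsilon=1$ gives

$$\hat P=\operatorname{diag}(1,\lambda).$$

At $W=I$ we have $\Theta=Z$, so these coordinates are globally optimal by Theorem 3(ii).

We compare with three ways of certifying an ellipsoid $\mathcal E(P)$. Put $\Omega=-(A^\top P^{-1}+P^{-1}A)$.

**(a) Petersen multipliers.** Inequality (3) holds for some $W\succ0$ and some $H$, symmetric or not, with $H(x\otimes x)=q(x)$.

**(b) Quadratic constraints without cross terms.** There are a factorization $q(x)=B_ww(x)$ and symmetric matrices $M_x,M_w$ such that $x^\top M_xx+w(x)^\top M_ww(x)\ge0$ on $\mathcal E(P)$ and

$$\begin{bmatrix}M_x-\Omega&P^{-1}B_w\\B_w^\top P^{-1}&M_w\end{bmatrix}\preceq0 .$$

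This covers all nonnegative combinations of the local constraints in [6,7]. The lossless constraint $x^\top q(x)=0$ used in [6] does not hold for (18).

**(c) Polytopic conditions.** For all $x\in\mathcal E(P)$, the matrix $A(x)=A+e_1x^\top$ satisfies $P^{-1}A(x)+A(x)^\top P^{-1}\prec0$. This follows from the vertex conditions of [2] with the symmetric representation.

**Proposition 2.** *For (18), each of (a), (b) and (c) implies $\operatorname{tr}P\le1+2\sqrt\lambda$ and $\det P\le2\sqrt\lambda$. In contrast, $\operatorname{tr}\hat P=1+\lambda$ and $\det\hat P=\lambda$.*

**Proof.** We first show that each condition implies

$$\big(y^\top P^{-1}q(x)\big)^2\le(y^\top\Omega y)(x^\top\Omega x)\qquad\text{for all }y\in\mathbb R^2,\ x\in\mathcal E(P). \tag{19}$$

For (a), use (7) with $\xi=\pm P^{-1}y$ and multiplier $sW$, and minimize over $s>0$. This bounds the left side of (19) by $(\xi^\top\Pi_W(P)\xi)(x^\top W^{-1}x)$. Inequality (3) says that $P^{-1}\Pi_W(P)P^{-1}+W^{-1}\prec\Omega$, and (19) follows.

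For (b), the matrix inequality gives $M_w\preceq0$ and $M_x\preceq\Omega$. The constraint then gives $M_x\succeq0$. By the Cauchy–Schwarz inequality for the block matrix, the left side of (19) is at most

$$\big(y^\top(\Omega-M_x)y\big)\big(-w^\top M_ww\big)\le(y^\top\Omega y)(x^\top M_xx)\le(y^\top\Omega y)(x^\top\Omega x).$$

For (c), taking $x=0$ shows $\Omega\succ0$. Put $a=\Omega^{-1/2}P^{-1}e_1$ and $b=\Omega^{-1/2}x$. The conditions at $\pm x$ give $|a||b|\le\|ab^\top+ba^\top\|<1$. Now multiply the bounds $(y^\top P^{-1}e_1)^2\le|a|^2\,y^\top\Omega y$ and $|x|^4\le|b|^2\,x^\top\Omega x$.

In (19), take $y=Pe_1$ and let $x$ tend to the boundary point $Pe_2/\sqrt{P_{22}}$. Then $y^\top\Omega y=2P_{11}$, and in the limit $x^\top\Omega x=2\lambda$ and $|x|^2\ge P_{22}$. Hence $P_{22}^2\le4\lambda P_{11}$.

Each condition also makes $x^\top P^{-1}x$ nonincreasing in $\mathcal E(P)$. Every trajectory with $x_1(0)>1$ is unbounded, so $P_{11}\le1$. Thus $P_{22}\le2\sqrt\lambda$, and both bounds follow. ∎

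The gains in trace and area therefore tend to infinity with $\lambda$.

Small $\lambda$ shows the limits of Corollary 1. For $\lambda=0.01$ and $\varepsilon=1$, the matrix $P=\operatorname{diag}(0.9,\,0.019)$ satisfies (4). Its trace is smaller than that of $\hat P$, but $\det P=0.0171>0.01=\det\hat P$. The trace cannot be replaced by volume or by inclusion.

### 4.3 Stabilizing Controller Synthesis: The Role of the Input Term

Let $A=\operatorname{diag}(0,-\frac12)$, $B=e_1$, $H=0$, $D_1=\frac12e_1e_2^\top$ and $\varepsilon=1$. Equation (10) gives $X=\operatorname{diag}(1,\frac54)$, so $\hat K=-e_1^\top$ and $\hat P=\operatorname{diag}(1,\,0.8)$.

Condition (4) is satisfied by $Y=-e_1^\top$ and $P=\operatorname{diag}(0.85,\,0.99)$. With $F=\hat K$, inequality (11) reads $2.69<2.8$. However, $\operatorname{tr}P=1.84>1.8=\operatorname{tr}\hat P$. The input term in Theorem 1(iii) cannot be dropped.

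## 5 Conclusions

For local stability analysis, trace maximization under the Petersen LMI is always matched or exceeded by one generalized Lyapunov equation. For synthesis, a Riccati equation has the same property in the joint state-input trace. In the autonomous case, the new certificate can be approximated by standard Lyapunov solves, with an explicit validity test at each truncation. Its volume is a geodesically log-concave function of the multiplier, so the coordinates can be optimized globally. Optimizing the coordinates jointly with the gain, or with the representation of the quadratic term, remains open.
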